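# Half of Checkpointing Is Free

Claude

*Autonomous unpublished manuscript*

### Code Size, Memory, and Recomputation in Branch-Free Programs

**Abstract.** Checkpointing for reverse-mode automatic differentiation is usually described as a trade between memory and recomputation. A compiler also spends a third resource, code. How much code does checkpointing need? We study this question in Linear A, the first-order language without branches or recursion in which Radul et al. showed that reverse mode preserves code size.

Suppose a program has size $m$, does work $W$, and holds at most $S$ scalars at a time, counting copies. Put $R=W/S$, and let $1\le k\le\log_2R$. We construct a gradient program of size $O(m)$ that runs each original operation at most $k$ times, with work $O(kW)$ and memory $O(kR^{1/k}S)$. So the half of Griewank's trade-off with at least logarithmic memory costs only a constant factor in code, whatever the shape of the call graph. We reach the other half, with memory $O(kS)$, at size $O(R^{1/k}m)$.

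There, growth is unavoidable. A checkpointing scheme that reverses a chain of $T$ steps holding $c$ values has size $\Omega(cT^{1/c})$ for $c\le\frac12\log_2T$, even if it may use loops with literal trip counts. Consequently, logarithmic memory overhead is the worst-case optimum for size-preserving checkpointing in this language, even with unlimited recomputation.

## 1 Introduction

Radul et al. [2023] factor reverse-mode automatic differentiation (AD) into forward differentiation, unzipping, and transposition. Two of their observations concern us. Their transformations increase code size only linearly, because calls are never inlined. And checkpointing appears as a choice made at each `let` during unzipping: save the value, or recompute it.

Are these observations compatible with *good* checkpointing? The classical schedules [Griewank 1992] cut an execution into pieces of prescribed lengths, and those cuts have no reason to fall at the boundaries of source functions. One can inline everything and then cut freely, but a program of size $m$ may run for $2^{\Theta(m)}$ steps. One can also interrupt the program at run time [Siskind and Pearlmutter 2018], but this needs counters and conditionals that Linear A does not have.

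We show that the answer changes at the midpoint of the classical trade-off. In the notation of the abstract, and with absolute constants, the bounds are:

| | Code size | Work | Memory |
|---|---|---|---|
| No checkpointing | $O(m)$ | $O(W)$ | $O(W)$ |
| Storing (Theorem 7.1) | $O(m)$ | $O(kW)$ | $O(kR^{1/k}S)$ |
| Replaying (Theorem 8.1) | $O(R^{1/k}m)$ | $O(kR^{1/k}W)$ | $O(kS)$ |

Our contributions are the following.

- We refactor any non-linear Linear A program, at linear size and unchanged peak memory, so that its function boundaries become suitable places for checkpoints (Sections 5 and 6). This combines a theorem of Ganardi on string grammars with a treatment of bodies that have many live variables.
- We show that save-or-recompute choices on the refactored program attain the second row of the table (Section 7). In particular, logarithmic overhead in both work and memory is available at linear code size.
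- We attain the third row (Section 8), and prove that checkpointing schemes in this range need extra code (Section 9). If code may grow by a factor $\Gamma$, at least a suitable constant, the best worst-case memory overhead of checkpointing is $\Theta(1+\log R/\log\Gamma)$.

The lower bound concerns programs that recover intermediate values by storing and recomputing them. It is not a lower bound on every way of computing a gradient.

## 2 Preliminaries

### 2.1 The Binomial Law

With $c$ checkpoints and at most $k$ forward executions of each step, one can reverse a chain of $\binom{c+k}{k}$ steps [Griewank 1992], and no checkpoint schedule does better [Grimm et al. 1996]. For a chain of length $T$, taking $k\le\log T$ gives $c=\Theta(kT^{1/k})$. Taking $c\le\log T$ gives $k=\Theta(cT^{1/c})$. These are the two halves in our title. The law is symmetric in $c$ and $k$, and says nothing about the length of the schedule's description.

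### 2.2 Contracting Grammars

A *straight-line grammar* is an acyclic context-free grammar with one rule per nonterminal, so each nonterminal derives one word. Give the letters positive integer weights, and give a nonterminal the total weight of its word. The grammar is *contracting* if each nonterminal on the right of a rule has at most half the weight of the left side. Letters are exempt from this condition.

**Theorem 2.1** (Ganardi [2021, Theorem 6]). *Let the $n$ edges of a rooted tree be labeled by weighted letters. There is a contracting straight-line grammar, with $O(n)$ nonterminals and right-hand sides of length $O(1)$, in which the label of every nonempty path from the root is derived by some nonterminal.*

## 3 Notation Reference

An **invocation** is one dynamic call of a function. An invocation lies **within** another if it is a descendant of it in the call tree, or equal to it.

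The **source program** is $P$. It has size $m$, work $W$, step count $N$, and memory $S\ge1$, as defined below. We write $R=W/S$ and assume $R\ge2$, since otherwise a full tape already fits in $O(S)$ memory.

The **parameter** $k$ is an integer with $1\le k\le\log R$, and $B=R^{1/k}\ge2$. Logarithms are binary. We often use $\log R=k\log B\le kB$.

## 4 Language

### 4.1 Syntax

A Linear A program is a list of first-order, monomorphic definitions, each calling only earlier ones. The last is the main function, and we discard definitions it never reaches. Values are real scalars and nested tuples. Variables are marked non-linear or linear, and a source program has only non-linear ones. As in the size theorem of Radul et al., types may be named by synonyms.

We use a flat form in which a body is a sequence of statements and each variable is bound once and used once. There are three kinds of statement:

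- An *operation* is a scalar primitive with at most two arguments, a `dup`, or a `drop`. On linear variables, the primitives are replaced by zero, addition, and multiplication by a non-linear scalar.
- A *move* packs or unpacks a tuple.
- A *call* applies an earlier function.

Operations and calls are *items*. To put a source program in this form, give each function one tuple parameter and one tuple result, flatten the `let`s, and insert a `dup` before each use of a variable except the last. This changes size by a constant factor. A non-linear `dup` is only bookkeeping, and can be erased by renaming.

### 4.2 Cost Model

The *size* of a program counts its syntax nodes. The *step count* sums the size of the body over all invocations.

A scalar primitive costs 1. Duplicating or dropping a value costs its number of scalars, as do the linear operations. The *work* $w(f)$ is the total cost of the operations in an invocation of $f$, and $W=w(\mathrm{main})$. Radul et al. do not charge for `dup`. Since every copy is eventually consumed or returned, our $W$ is at most twice theirs plus the number of output scalars.

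A scalar is *live* from its creation until an operation consumes it. Inputs are live at the start and outputs at the end. Moves and calls pass scalars along without creating any. The *memory* of a program is the largest number of scalars live between two statements, across all frames. Copies count separately, while tuple cells and return addresses do not count. In particular, every operation of $P$ costs at most $S$.

A *gradient program* for $P$ maps a non-linear $x$ and a linear $\ddot y$ to $\partial P(x)^T\ddot y$. We assume that the partial derivatives of each primitive can be evaluated with $O(1)$ primitives.

### 4.3 Refactoring

A *refactoring* of $P$ executes the same operations on the same scalars in the same order. Only its moves and calls differ. It therefore has exactly the same work and memory.

To see why we need one, let $h_0(x)=x$ and $h_i(x)=h_{i-1}(\sin x)$. The program $h_n$ has size $O(n)$, work $n$, and memory 1. Whatever we choose to save when unzipping it, the transposed residual of $h_i$ calls that of $h_{i-1}$ and then multiplies by a cosine. The callee returns only linear values, so the caller must hold a non-linear scalar across the call. Memory is thus at least $n$. After refactoring, $O(\log n)$ will suffice.

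## 5 Narrowing

Cutting a body in two requires code to pass the live variables across the cut. Cutting it everywhere can take quadratic code. Our first transformation makes almost all the cuts at linear cost. It leaves a block uncut only when that block does a very small share of the work.

### 5.1 Details

Fix a parameter $K\ge1$, and let $f$ have a body of size $\ell\ge2$.

**Blocks.** Call a run of statements *admissible* if it has at most one item, or if it has at most $(\log\ell)/K$ items and work at most $w(f)/\sqrt\ell$. Partition the body greedily into maximal admissible *blocks*, numbered $1,\dots,n$. The union of two consecutive blocks is inadmissible, so

$$n\le\min\{\ell,\;1+2K\ell/\log\ell+2\sqrt\ell\}.\tag{1}$$

A block with $q\ge2$ items is *wide*, and $q$ is its *width*.

**Routing.** Regard the parameter of $f$ as bound in block 1, and its result as used in block $n$. A *message* is a variable bound in a block $i$ and used in a block $j>i$. Its *hub* is the unique $p\in(i,j]$ divisible by the largest power of two, say $2^h$. Neither $p-2^h$ nor $p+2^h$ lies in $(i,j]$, so

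$$p-2^h\le i<p\le j<p+2^h.$$

For fixed $h$, the windows $[p-2^h,p+2^h)$ around the odd multiples $p\le n$ of $2^h$ are disjoint. We can therefore serve them all with one list $L_h$, represented by nested pairs:

1. On leaving a block $i<p$ of the window, push the tuple of messages it sends through $p$.
2. On entering block $p$, unpack the whole list. Rebuild it with one tuple for each block $j\ge p$ of the window, in order of destination.
3. On entering a block $j\ge p$ of the window, pop and unpack its tuple.

All shapes are known statically, so these actions are sequences of moves. Between blocks, pack the $O(\log\ell)$ lists into one tuple.

Each block, with its routing code, is now a function $g_j$ with one parameter and one result. Define connecting functions $d_1(x)=g_1(x)$ and $d_j(x)=g_j(d_{j-1}(x))$, and redefine $f$ as $d_n$.

### 5.2 Formalization

**Lemma 5.1. Narrowing is cheap, and wide blocks nest sparsely.** *Narrowing every function gives a refactoring with $O(m)$ functions, size $O(Km)$, and $O(KN)$ steps. Every function other than a wide block has at most two items. If strictly nested invocations of wide blocks have widths $q_1,\dots,q_r$, and each does work at least $S$, then*

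$$\sum_jq_j\le(2/K)\log R.$$

*Proof.* The code for $L_h$ has size $O(n)$ plus a constant per message routed through it. Each message uses one list, and each pack needs at most one type synonym. The new code for $f$ thus has size $O(\ell+n\log\ell)$, which is $O(K\ell)$ by (1). It comprises $O(\ell)$ functions, each run once per invocation of $f$.

A block $g$ of $f$ with width $q$ satisfies

$$w(g)\le w(f)/\sqrt\ell\le2^{-Kq/2}w(f).$$

Only connecting functions lie between an invocation of a block and the invocation of the function it came from. So in a nested sequence, the latter invocation lies within the preceding wide block. Multiplying the inequalities gives $S\le2^{-K\sum_jq_j/2}\,W$. ∎

## 6 Balancing

A narrowed program can still have long chains of calls along which the work barely decreases. We shorten them by splitting each caller around its dominant call, then regrouping the pieces with Theorem 2.1.

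### 6.1 Details

**Potentials.** Let $\varepsilon$ be the reciprocal of the number of invocations in the narrowed program. The *potential* $\pi$ of an operation is its cost. The potential of a function, or of a call to it, is $\varepsilon$ plus the potentials of the function's items. Thus $w(f)<\pi(f)\le w(f)+1$.

A call from $f$ to $g$ is *heavy* if $\pi(g)>\pi(f)/2$. A body has at most one heavy call. Making $g$ the parent of $f$ yields a forest, whose *roots* are the functions without heavy calls.

**Letters.** For a non-root $f$ with heavy callee $g$, introduce a letter $a_f$ of weight $\pi(a_f)=\pi(f)-\pi(g)$. This is a positive multiple of $\varepsilon$, and it is less than $\pi(f)/2$. We implement the letter by two functions.

- $a_f^\downarrow$ runs the statements before the heavy call. It returns the argument of that call, together with a *frame* tuple holding the other live variables of $f$.
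- $a_f^\uparrow$ takes a frame and the result of the heavy call, and runs the remaining statements.

**Words.** Apply Theorem 2.1 to each tree of the forest, and reverse all right-hand sides. For every non-root $f$, with path $f=f_0,f_1,\dots,f_t$ to its root, we get a nonterminal $A_f$ deriving $a_{f_0}\cdots a_{f_{t-1}}$. Discard nonterminals that derive the empty word or are not needed for these derivations.

For a rule $A\to\beta_1\cdots\beta_s$, let $A^\downarrow$ call $\beta_1^\downarrow,\dots,\beta_s^\downarrow$ in turn and pack their frames into one frame. Let $A^\uparrow$ unpack it and call $\beta_s^\uparrow,\dots,\beta_1^\uparrow$. Each word describes a path in the forest, so the types agree. For any letter or nonterminal $\beta$, both $\beta^\downarrow$ and $\beta^\uparrow$ receive the weight of $\beta$ as their potential.

Finally, redefine each non-root $f$ to call $A_f^\downarrow$, then its root $f_t$, then $A_f^\uparrow$. Roots keep their bodies, and all old functions keep their potentials. In the resulting *balanced program*, a function is *wide* if it is a wide block that is a root, or one of the two halves of a wide block. It inherits that block's width.

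### 6.2 Formalization

**Lemma 6.1. Balancing leaves few expensive invocations.** *The balanced program is a refactoring with $O(m)$ functions, size $O(Km)$, and $O(KN)$ steps. Each function has at most two parameters and two results. Moreover:*

1. *We have $w(f)\le\pi(f)\le2W$, and no item has larger potential than the function containing it.*
2. *For any invocation $v$ and any $\theta>0$, at most $16\pi(v)/\theta$ invocations within $v$ have potential above $\theta$. The items of potential at most $\theta$ that these invocations directly execute have total potential at most $2\pi(v)$.*
3. *A non-wide function has $O(1)$ items, and a wide one has at most its width. Strictly nested invocations of wide functions with potentials above $2S$ have total width at most $(2/K)\log R$.*

*Proof.* The new $f$ runs the first halves along its heavy path, then the root, then the second halves in reverse order. This is the old order of operations. Each body is split at most once, and each rule contributes constant-size code, which gives the size bound. No rule rewrites a nonterminal to a single nonterminal, so a derivation tree has size linear in its word. This gives the step bound.

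Take the call tree, add the executed operations as leaves, and merge each $\downarrow$ invocation with its matching $\uparrow$ invocation. The result is again a tree. In it, the potentials of a node's children sum to at most the node's own. Claim 1 follows, since $\pi(\mathrm{main})=W+1$.

For Claim 2, consider a downward path of invocation nodes in the merged tree. The possible transitions are:

- from a nonterminal to a nonterminal, which at least halves the potential, or to a letter;
- from a letter to an old function;
- from a non-root old function to a nonterminal or a root;
- from a root to an old function, which at least halves the potential.

Also, every letter derived from $A_f$ has weight less than $\pi(f)/2$. So a path with all potentials in a band $(t,2t]$ has at most four nodes, the longest pattern being nonterminal, letter, non-root, and then nonterminal or root.

The nodes in that band, at or below $v$, therefore split into four antichains, each of size at most $\pi(v)/t$. Sum over $t=\theta,2\theta,4\theta,\dots$, and double to undo the merging. This gives $16\pi(v)/\theta$. The items in the second assertion form an antichain of the merged tree, with each node counted at most twice.

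For Claim 3, an invocation of a wide function performs part or all of one invocation of a wide block in the narrowed program. Its calls are complete calls to old functions. Hence strictly nested wide invocations correspond to strictly nested invocations of wide blocks. Those blocks have potential above $2S$, so their work is at least $S$, and Lemma 5.1 applies. ∎

## 7 Storing

We can now choose what to save. We divide potentials into $k$ levels, and recompute exactly those calls that descend to a lower level.

### 7.1 Details

Balance $P$ with $K=1$, and put $\theta_i=2SB^i$. The *level* of a function is the least $i\ge1$ with $\pi(f)\le\theta_i$. Since $\theta_k=2W$, all levels are at most $k$.

**Grouping.** In a function of level $i\ge2$, call an item *small* if its potential is at most $\theta_{i-1}$. All operations are small, and the other items are calls at level $i$. Those calls separate the body into runs. Cut each run greedily into *groups* of total potential at most $\theta_{i-1}$, and make each group a new function with that total as its potential. Its level is below $i$. We do not group the bodies of groups again.

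The parameters and results of a group are variables mentioned in its statements. Grouping therefore multiplies size and step count by a constant.

**Unzipping and transposing.** Keep each function $f$, and add two more. The function $f.\mathrm{fwd}$ computes $f$ and also returns a tape, packed as one tuple. The function $f.\mathrm{rev}$ consumes that tape and the cotangents of the results, and returns the cotangents of the parameters. The first traverses the body forward and the second backward:

| Statement | In $f.\mathrm{fwd}$ | In $f.\mathrm{rev}$ |
|---|---|---|
| primitive | save its arguments, run it | scale the cotangent by each partial derivative |
| `dup`, `drop` | run it | add, make zero |
| pack, unpack | run it | unpack, pack |
| call to $g$, same level | call $g.\mathrm{fwd}$, save its tape | call $g.\mathrm{rev}$ |
| call to $g$, lower level | save its arguments, call $g$ | call $g.\mathrm{fwd}$, keep only its tape, call $g.\mathrm{rev}$ |

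This is the transformation of Radul et al., written on flat bodies, with recomputation chosen in the last row. We say that such a call is *restarted*. The gradient program calls $\mathrm{main.fwd}$, keeps the tape, and calls $\mathrm{main.rev}$. We count the main invocation as restarted too.

### 7.2 Formalization

**Theorem 7.1. Checkpointing with $k$ passes is size-preserving.** *Every source program has, for every integer $1\le k\le\log R$, a gradient program of size $O(m)$, work $O(kW)$, step count $O(kN)$, and memory $O(kR^{1/k}S)$. Apart from evaluating partial derivatives, it executes each operation of the source run at most $k$ times.*

The constant in $O(m)$ does not depend on $k$. On a chain, the memory bound matches the binomial law up to a constant factor for each $k$. The step bound shows that we hide no extra computation in the free moves and calls.

*Proof.* Each statement produces code proportional to its own size. Each operation of the source run is differentiated at its true arguments and transposed once, in reverse order. This gives the size bound and correctness.

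A statement runs forward once for each restarted invocation containing it. These have distinct levels, so there are at most $k$ of them. This proves the bounds on repetitions and steps.

*Counting groups.* Fix an invocation $v$ of the balanced program and a level $i\ge2$, and write $\theta=\theta_{i-1}$. By Lemma 6.1(2), there are $\nu\le16\pi(v)/\theta$ invocations of level $i$ within $v$. They contain at most $2\nu$ runs, of total potential at most $2\pi(v)$. Two consecutive groups in a run have total potential above $\theta$, so a run of potential $p$ has at most $1+2p/\theta$ groups. These invocations therefore make at most

$$36\,\pi(v)/\theta_{i-1}\tag{2}$$

calls to groups.

*One tape.* The arguments of any item contain at most $S$ scalars. There are three cases.

- At level 1, the tape has at most two scalars per primitive, so at most $2\theta_1=4BS$ in all.
- For a non-group of level $i\ge2$, the tape holds only the arguments of the group calls counted by (2). Its size is at most $36BS$.
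- For a group of level $i\ge2$ with $q$ items, operations and lower-level calls contribute at most $qS$. Calls at level $i$ have total potential at most $\theta_i$, so by (2) they contribute at most $36BS$.

*Memory.* At any instant, the live tapes belong to a nested sequence of at most $k$ restarted invocations. Consider the groups in this sequence. Their callers are strictly nested invocations of the balanced program, with potentials above $2S$. By Lemma 6.1(3), these groups have $O(k+\log R)$ items in total. The tapes thus occupy $O((kB+\log R)S)=O(kBS)$ scalars.

Besides the tapes, at most one forward computation is in progress, using $O(S)$ scalars. The cotangents correspond to the scalars live at one point of the source run, so they also use $O(S)$.

*Work.* Forward operations cost $O(kW)$. Taping the primitives and transposing the operations cost $O(W)$. Each restarted call costs a further $O(S)$, to copy its arguments once and drop its results once.

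Apply (2) to the main invocation and sum over $i\ge2$. There are $O(R/B)$ calls to groups. Every other restarted call is an item of a group, and a group has $O(\log R)$ items by Lemma 6.1(3). So there are $O((R/B)\log R)=O(kR)$ restarted calls, whose total extra cost is $O(kRS)=O(kW)$. ∎

## 8 Replaying

To go below logarithmic memory, we stop storing the $O(B)$ checkpoints of a level. We keep only the first, and replay from it whenever we need another.

### 8.1 Details

Balance $P$ with $K=B$, and do not group. We now allow level 0: the level of $f$ is the least $i\ge0$ with $\pi(f)\le\theta_i$.

We first make each non-wide body have constant size. It has $O(1)$ items. Before each item, pack the live variables that the item does not use, and unpack them afterward. Then make each maximal run of moves a separate function of potential 0. This multiplies size by a constant.

For each $f$ we define a function $f^\nabla$, from arguments and result cotangents to argument cotangents. Operations and moves are transposed as in Section 7.

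1. **Level 0.** Run $f$ with a full tape, drop its results, and run the reverse phase. This takes $O(S)$ work and memory.
2. **Positive level, wide.** Run the body, saving the arguments of every item, and drop the results. Traverse the body backward, using $g^\nabla$ for each call to $g$.
3. **Positive level, not wide.** Recursively inline the calls to non-wide functions of the same level, and replay the resulting body as follows.

By Lemma 6.1(2), at most $16B$ invocations are inlined, each of constant size. Keep the variables of the suspended callers in a stack of nested tuples. We obtain statements $s_1,\dots,s_t$, with $t=O(B)$ and with $O(1)$ variables live between statements.

Define prefix functions $p_0,\dots,p_{t-1}$, where $p_0$ is the identity and $p_j$ calls $p_{j-1}$, runs $s_j$, and returns the live variables. Each has constant size. Now $f^\nabla$ handles $j=t,\dots,1$ in turn. If $s_j$ is a move, it transposes it directly. Otherwise it calls $p_{j-1}$ on a copy of its own arguments, drops everything except the arguments of $s_j$, and transposes $s_j$, using $g^\nabla$ for a call to $g$. At the end it drops its own arguments.

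### 8.2 Formalization

**Theorem 8.1. Extra code buys sublogarithmic memory.** *Every source program has, for every integer $1\le k\le\log R$, a gradient program of size $O(Bm)$, work $O(kBW)$, and memory*

$$\bigl(k+O(1+(\log R)/B)\bigr)\,S,\qquad B=R^{1/k}.$$

The memory is always $O(kS)$, and is $(k+O(1))S$ when $B\ge\log R$.

*Proof.* Correctness follows as before. The balanced program has size $O(Bm)$, and Cases 1 and 2 multiply size by a constant. Case 3 adds $O(B)$ code for each of $O(m)$ functions.

Consider a nested sequence of $\nabla$-invocations of positive level. The wide ones have total width $Q\le2(\log R)/B\le2k$, by Lemma 6.1(3). Two non-wide ones of the same level must be separated by a wide one, since otherwise a call between them would have been inlined. So there are at most $k+Q$ non-wide ones.

While waiting for a callee, a non-wide invocation holds at most $S$ non-linear scalars, and one of width $q$ holds at most $qS$. The current forward computation, a level-0 tape, and the cotangents add $O(S)$. Memory is therefore at most $(k+2Q+O(1))S$.

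For work, charge each level-0 invocation to its caller. An invocation $v$ of positive level then costs $O(B(w(v)+S))$ if it is not wide, and $O(w(v)+kS)$ if it is, excluding its positive-level $\nabla$-callees. Each source operation lies within $O(k)$ such invocations, so $\sum_vw(v)=O(kW)$. By Lemma 6.1(2) with $\theta=2S$, there are $O(R)$ of them. The total is $O(kBW)$. ∎

## 9 Code Size

Replaying spends code on its prefix functions. Could a cleverer program share them? We show that every reuse of reversal code must be paid for with memory.

Let $f_0(x)=\sin x$ and $f_{i+1}(x)=f_i(f_i(x))$. The *chain* $C_n$ is the program $f_n$. It has size $\Theta(n)$, memory 1, and work $T=2^n$. Its reverse phase multiplies by $\cos x_{T-1},\dots,\cos x_0$, where $x_j$ is the $j$-th iterate of sine.

Consider a program with one non-linear input scalar, whose only non-linear primitives are sine and cosine. Every other non-linear scalar has one *parent*, the argument of the sine, cosine, or `dup` that produced it. Its *position* is the number of sines in its ancestry.

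**Definition 9.1.** Such a program is a *checkpointing scheme* for $C_n$ if it performs exactly $T$ linear multiplications, called *visits*, whose non-linear factors have positions $T-1,\dots,0$ in that order.

A scheme may use any functions, any tuples, and any amount of recomputation. Applied to $C_n$, the constructions of Sections 7 and 8 produce schemes. We also consider an extension of the language by *loops*: a constant-size statement that applies a function $t$ times to its own results, for a literal $t\ge2$.

**Theorem 9.2. Small memory forces large code.** *If a checkpointing scheme for $C_n$ has size $M$ and holds at most $c$ non-linear scalars at a time, then*

$$M\ge c\,(T^{1/c}-1).$$

*If loops are allowed, then $M\ge c\,(T^{1/c}/2-1)$.*

*Proof without loops.* Call a scalar that is live during an invocation $u$ *useful to $u$* if it, or a descendant of it, is the factor of a visit during $u$. Let $c(g)$ be the largest number of scalars simultaneously useful to an invocation of $g$. There are no branches, so this does not depend on the invocation. We have $c(g)\le c$, and $c(g)\ge1$ if $g$ makes a visit. If $f$ calls $g$, then $c(g)\le c(f)$.

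Suppose $g$ makes visits. The factor of its $j$-th visit descends from a fixed scalar slot of its argument, through a fixed number of sines. The visits of any invocation have consecutive decreasing positions. Hence if $u'$ is a later invocation of $g$ than $u$, there is a $\Delta>0$ such that every useful argument slot has position exactly $\Delta$ lower in $u'$ than in $u$.

We claim that

$$\text{if such a }g\text{ is invoked twice within an invocation of }f,\text{ then }c(g)\le c(f)-1.\tag{3}$$

Let the two invocations be $u$ and then $u'$. Let $a$ be the least position of a useful argument of $u$, so every scalar useful to $u$ has position at least $a$. Some useful argument of $u'$ has position $a-\Delta$. At every instant of $u$, that scalar or an ancestor of it is live, with position below $a$. It is useful to the invocation of $f$ but not to $u$. This proves (3).

Let $M_j$ be the total size of the functions with $c(g)=j$, and put $U_j=\prod_{i=1}^j(1+M_i)$, with $U_0=1$. We show by induction that a function with $c(f)\le j$ makes at most $U_j$ visits. If $c(f)=j\ge1$, recursively inline all its calls to functions with $c(g)=j$. By (3), each is inlined at most once, so at most $M_j$ statements remain. Each makes at most $U_{j-1}$ visits, which completes the induction. By the inequality of arithmetic and geometric means,

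$$T\le U_c\le(1+M/c)^c.\qquad∎$$

*Proof with loops.* Claim (3) still holds. Suppose also that $f$ contains a loop with $t$ iterations of a function $g$ that makes visits. We show $c(g)\le c(f)-(t-1)$.

Each non-linear result slot $s$ of $g$ descends from a fixed argument slot $\rho(s)$, through $d(s)\ge0$ sines. Choose a useful slot $s$ of least position $a$ at the start of the first iteration. After $j$ iterations, the scalar in slot $s$ descends from the initial contents of slot $\rho^j(s)$. Its position is the initial position of that slot plus $d(s)+\dots+d(\rho^{j-1}(s))$.

These positions strictly decrease for $j=0,\dots,t-1$, while the sums do not decrease. So the slots $\rho^j(s)$ are distinct. The scalars for $j=1,\dots,t-1$ therefore have distinct live ancestors throughout the first iteration, all with positions below $a$. These $t-1$ scalars are useful to $f$ but not to that iteration, as required.

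Now repeat the induction with $U_j=\prod_{i=1}^j(2+2M_i)$. A loop in a function with $c(f)=j$ makes at most

$$t\,U_{j-t+1}\le t\,2^{2-t}\,U_{j-1}\le2U_{j-1}$$

visits. Thus $T\le U_c\le(2+2M/c)^c$. ∎

The first proof also works if $c$ and $c(g)$ count distinct positions rather than scalars. The uniform shift $\Delta$ makes $c(g)$ well defined, and the extra scalar in (3) has a new position. Sharing copies therefore does not evade the loop-free bound.

For fixed, sufficiently large $c$, Theorems 8.1 and 9.2 place the smallest scheme for $C_n$ between $\Omega(T^{1/c})$ and $O(T^{1/(c-O(1))}\log T)$. Fixing the code budget instead gives matching bounds.

**Corollary 9.3. Code growth determines the memory of checkpointing.** *There is a constant $\Gamma_0$ such that, for all $\Gamma\ge\Gamma_0$, every source program has a gradient program of size at most $\Gamma m$ and memory*

$$O\bigl(S\,(1+\log R/\log\Gamma)\bigr).$$

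*On the chains $C_n$, every checkpointing scheme of that size needs memory of this order, regardless of its work.*

*Proof.* Let $C\ge1$ be the size constant in Theorem 8.1, and let $\Gamma_0=4C^2$. For the upper bound, take $k=\lceil\log R/\log(\Gamma/C)\rceil$. For the lower bound, put $y=n/c$. Since $M=O(\Gamma n)$, Theorem 9.2 gives $2^y=O(1+\Gamma y)$, with or without loops. Hence $y=O(\log\Gamma)$. Finally, $c\ge1$. ∎

## 10 Related Work

Checkpointing goes back to Volin and Ostrovskii [1985], and its logarithmic and binomial forms to Griewank [1992]. The time and memory rates in our upper bounds are the familiar multilevel ones; see also Chen et al. [2016]. What we add is the bound on the emitted code, for arbitrary call graphs and bodies, and the lower bound. We know of no earlier lower bound on the code size of checkpointing.

The last two rows of the table in Section 7 are the classical *split* and *joint* reversals of a call [Griewank and Walther 2008]. Choosing optimally between them on a given call tree is NP-complete [Naumann 2008]. Hascoët et al. [2024] guide the choice by profiling, and note that the source's control structure restricts the available checkpoints. We change the call tree first, and seek worst-case guarantees rather than the optimum for each program.

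The closest work in its goal is that of Siskind and Pearlmutter [2018]. They observe that checkpoints at syntactic boundaries do not in general achieve the divide-and-conquer bounds, and they obtain those bounds by building interruption and resumption into the language implementation. Their language is far richer than ours. For Linear A, Theorem 7.1 removes the need for that mechanism on one half of the trade-off, and Theorem 9.2 gives the price of doing without it on the other.

The closest work in its technique is grammar balancing. Heavy forests for compressed strings are due to Bille et al. [2015]. Ganardi, Jeż, and Lohrey [2021] balance string grammars, and tree grammars built from contexts, at linear size. Ganardi [2021] supplies the contracting property, and Section 6 adapts his reduction to pairs of half-functions. Strings have no variables to pass between their letters, which is the difficulty that narrowing and grouping address. Our hubs come from the standard two-hop shortcutting of a line [Alon and Schieber 1987], and removing a logarithm by using blocks of logarithmic length is a common device in data structures.

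## 11 Discussion and Future Work

**Control flow.** Theorem 9.2 uses the fact that every invocation of a function has the same data flow. Conditionals remove this property, and a counter then describes a binomial schedule in little code. Multiplying by computed zeros and ones can imitate conditionals, but such programs fall outside Definition 9.1. So does forward mode, which handles the scalar chain in constant memory.

**Shared memory.** Our upper bounds are relative to a source memory $S$ that counts each copy of a value. A large read-only parameter retained by many frames is thus counted many times. We do not know whether the same bounds hold when $S$ counts it once.

**Constants.** We have not implemented the transformations or optimized their constants. The grammar construction and the routing lists both add code that a practical compiler would want to simplify.

## 12 Conclusion

Every non-linear Linear A program can be refactored at linear size so that ordinary save-or-recompute choices achieve the multilevel checkpointing bounds, down to logarithmic memory overhead. Below that point, checkpointing needs more code in the worst case, because reusing a piece of the reversal requires holding an earlier value. The binomial law treats memory and recomputation symmetrically, but in a branch-free language their costs in code are very different.
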